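# Uniform False Alarm Bounds for Reweighted and Trimmed Kernel Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many novelty detectors compare a Mahalanobis-type distance, computed from a weighted sample, with a threshold. Their false alarm probability is bounded here simultaneously over all weights, thresholds and ridge parameters, for an arbitrary distribution. In dimension $m$, a threshold that accepts all $n$ observations, once enlarged by a factor $1+\varepsilon$, has false alarm probability $O(m\ln n/(\varepsilon n))$. The complexity $m/\varepsilon$ replaces an eigenvalue-dependent quantity, never smaller than $m/\varepsilon^2$, that governs both the Rademacher bound of Dolia, Harris, Shawe-Taylor and Titterington and the best general margin bounds. Trimmed observations are allowed, and in kernel-defined feature spaces $m$ becomes an effective dimension. For spectrally truncated distances in dimension $O(m)$ the complexity is shown to be $m/\varepsilon^2$. Both rates, including their logarithms, are matched by lower bounds over a polynomial range of sample sizes.

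*Key words:* minimum volume covering ellipsoid, ellipsoidal trimming, margin bounds, PAC-Bayesian analysis, kernel methods, novelty detection

## 1 Introduction

In condition monitoring, fraud screening and similar tasks, a detector is fitted to observations of normal behaviour and must then flag new observations that do not resemble them. Its basic guarantee is a bound on the probability of a false alarm, that is, of flagging a new normal observation.

The Kernel Minimum Volume Covering Ellipsoid (KMVCE) method of Dolia et al. (2007), which builds on Titterington (1978), gives weights to the observations and measures a Mahalanobis-type distance with the weighted second-moment matrix. Theorem 8 of that paper bounds the false alarm probability through Rademacher complexity. Its proof does not use optimality of the weights. This matters, because in practice the iteration is stopped early, observations are trimmed and the ellipsoid is refitted. The bound, however, decays only as $n^{-1/2}$ and deteriorates without limit as the retained eigenvalues become small.

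Several later results apply to the same problem. Ellipsoids in $\mathbb R^m$ have VC dimension $m(m+3)/2$ (Akama and Irie, 2011), and scenario optimization gives bounds with the same quadratic complexity, with or without discarded observations (Campi and Garatti, 2008, 2011). Larsen and Schalburg (2025) found the optimal uniform margin bound for linear classifiers. It improves the dependence on $n$ but keeps the eigenvalue-dependent complexity of Dolia et al. Sharper results for the support vector machine (Hanneke and Kontorovich, 2021, 2026) concern that particular optimizer. A ridge-regularized covering ellipsoid was analysed by Dolia et al. (2006). Closest in method to the present work are the PAC-Bayesian bounds of Devonport et al. (2021) for empirical Christoffel functions, in which the score is viewed as the variance of a Gaussian process.

In this paper we keep the uniformity over weights and determine the complexity that it requires. With relative margin $\varepsilon$, the answer for weighted Mahalanobis distances is the dimension divided by $\varepsilon$, whatever the conditioning. This is smaller by a factor $1/\varepsilon$ than what margin theory gives even for perfectly conditioned data. If the eigenvector expansion is truncated, conditioning again plays no role in finite dimension, but the factor $1/\varepsilon^2$ becomes necessary.

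Section 2 defines the scores. The upper bounds are stated in Section 3, and the lower bounds are proved in Section 4. Section 5 compares the results with earlier bounds, and Section 6 concludes. The proofs of the upper bounds are in the Appendix.

## 2 Ellipsoidal scores in kernel-defined feature spaces

In this section we fix notation and recall the bound to be improved.

Let $\kappa$ be a kernel with feature map $\phi$ into a separable Hilbert space $\mathcal F$. Let $x_1,\dots,x_n$, with $n\ge2$, be independent with law $P$. Write $P_n$ for their empirical law, $z=\phi(x)$, $z_i=\phi(x_i)$, and $K$ for the Gram matrix. For $w\in[0,\infty)^n$ put
$$M(w)=\sum_{i=1}^n w_iz_iz_i'.$$
The letter $c$ denotes absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le cb$. As usual, events quantified over a class of scores are taken to be measurable.

For a probability vector $\alpha$, let $\lambda_1\ge\lambda_2\ge\cdots$ and $u_1,u_2,\dots$ be the eigenvalues and eigenvectors of $M(\alpha)$. The KMVCE score is
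$$d_\alpha(x)=\sum_{j=1}^m\lambda_j^{-1}(u_j'z)^2. \tag{1}$$
If $\dim\mathcal F=m$, it equals $z'M(\alpha)^{-1}z$. If $\dim\mathcal F>m$, we call it *truncated*. The other usual form of regularization is the *ridge* score $z'(M(\alpha)+\mu I)^{-1}z$.

For fixed $m,\gamma,C$, Theorem 8 of Dolia et al. (2007) states that, with probability at least $1-\delta$, the condition $\sum_{j\le m}\lambda_j^{-2}\le C^2$ implies
$$P(d_\alpha>m+\gamma)\le \xi+\frac{4C}{n\gamma}\Big(\sum_i\kappa(x_i,x_i)^2\Big)^{1/2}+3\sqrt{\frac{\ln(2/\delta)}{2n}}, \tag{2}$$
where $\xi=(n\gamma)^{-1}\sum_i(d_\alpha(x_i)-m)_+$.

After division by its threshold, each of these scores has the form $q(x)=z'Qz$ with $Q\succeq0$. The margin $\gamma$ at threshold $m$ becomes the relative margin $\varepsilon=\gamma/m$. Put $\hat L=P_n(q>1)$. All our upper bounds take the form
$$P(q>1+\varepsilon)\le \hat L+c\sqrt{(\hat L+e^{-t})\Delta}+c\Delta,\qquad \Delta=\frac{H+t+\ln(2/\delta)}{n}, \tag{3}$$
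where $H$ is a complexity and $t\ge1$ may be chosen after seeing the data.

## 3 Bounds for arbitrary weights

In this section we treat first the inverse and ridge scores, and then general quadratic scores, which include the truncated ones.

### 3.1 Inverse and ridge scores

Our main result makes no boundedness, moment or eigenvalue assumption.

**Theorem 1** *Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for all $t\ge1$, $w\in[0,\infty)^n$ and $\mu\ge0$ such that $A=M(w)+\mu I$ is invertible. The score $q(x)=z'A^{-1}z$ satisfies (3) with*
$$H=r\ln n+\frac r\varepsilon\sqrt{t\,\ln\!\Big(e+\frac{n\varepsilon}{r}\Big)},\qquad r=1+\operatorname{tr}\big(M(w)A^{-1}\big).$$

The proof is in Section A.3. The effective dimension $r$ is computed from the eigenvalues of the matrix $(\sqrt{w_iw_j}K_{ij})$. Multiplying $(w,\mu)$ by $\tau$ changes the threshold to $\tau$ and leaves $r$ unchanged, so all thresholds are covered at once.

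**Corollary 2** *Let $\dim\mathcal F=m$, and fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for every $\alpha$ with $M(\alpha)$ invertible and every $\tau>0$,*
$$P\big(d_\alpha>(1+\varepsilon)\tau\big)\le\hat L+c\sqrt{\hat L\Delta_*}+c\Delta_*,$$
*where $\hat L=P_n(d_\alpha>\tau)$ and*
$$\Delta_*=\frac1n\Big(m\ln n+\frac m\varepsilon\ln\Big(e+\frac{n\varepsilon}m\Big)+\ln\frac2\delta\Big).$$

**Proof:** Apply Theorem 1 with $w=\tau\alpha$, $\mu=0$, $r=m+1$ and $t=\ln(e+n\varepsilon/r)$. Then $e^{-t}\le r/(n\varepsilon)\le\Delta\lesssim\Delta_*$. $\square$

The corollary covers every iterate of the KMVCE algorithm in $\mathbb R^m$. It also covers trimming: if $k$ observations are removed by any rule and the final ellipsoid contains the others, then $\hat L\le k/n$.

An ellipsoid centred at $\sum_i\alpha_iz_i$ is handled by the standard lifting. Its score, increased by one, is the origin-centred score for the feature vector $(\phi(x),1)$ (Titterington, 1978). The corollary applies to that score in dimension $m+1$.

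### 3.2 Truncated and general quadratic scores

A truncated score is not the inverse of a weighted sum, so it needs a separate result.

**Theorem 3** *Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all trace-class $Q\succeq0$ and all $t\ge1$.*

*(i) For every $\mu>0$, inequality (3) holds with*
$$H=s\ln\Big(e+\frac ns\Big)+\frac{t\,(s+\mu\operatorname{tr}Q)}{\varepsilon^2},\qquad s=1+\operatorname{tr}\big(K(K+\mu I)^{-1}\big).$$

*(ii) If $\kappa(x,x)\le R^2$ for all $x$, and $\omega_j$ are the eigenvalues of $Q$, then (3) holds with*
$$H=\frac t{\varepsilon^2}\sum_j\min\big(R^2\omega_j,\;R^4\omega_j^2\big).$$

The proof is in Section A.4. Letting $\mu\downarrow0$ in (i) removes the dependence on $Q$ and gives $s=1+\operatorname{rank}K$. In dimension $m$, put $D=m/\varepsilon^2$ and $t=\ln(e+n/D)$. Then every score with $\hat L=0$ satisfies
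$$P(q>1+\varepsilon)\lesssim\frac{D\ln(e+n/D)+\ln(2/\delta)}{n}. \tag{4}$$

## 4 Lower bounds

In this section we show that both powers of $\varepsilon$ are necessary for the scores (1). We use the linear kernel and the threshold rule of Dolia et al., $\tau=\max_i d_\alpha(x_i)$. In the theorem, $\nu=1$ is the untruncated case and $\nu=2$ is the truncated case. The use of support points missed by the sample is standard in margin lower bounds (Grønlund et al., 2020).

**Theorem 4** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\nu\in\{1,2\}$, $m\ge2$, $0<\varepsilon\le1/20$ and $D=m/\varepsilon^\nu$. Suppose that $W=\min(m^2,n/\ln m)\ge c_1D$. Then there is a distribution on $\mathbb R^{\nu m}$ for which, with probability at least $1/2$, some probability vector $\alpha$ satisfies*
$$P\Big(d_\alpha>(1+\varepsilon)\max_id_\alpha(x_i)\Big)\ge c_2\frac Dn\ln\frac WD .$$
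*Moreover $M(\alpha)$ is invertible, and $\lambda_m>\lambda_{m+1}$ when $\nu=2$.*

**Proof:** Let $k=\lfloor1/(20\varepsilon)\rfloor$ if $\nu=1$ and $k=\lfloor1/(5\varepsilon^2)\rfloor$ if $\nu=2$. Thus $D/40\le mk\le D$. Let $g=\lfloor c_3W/m\rfloor$, where $c_3\le1/2$ is a small absolute constant. Taking $c_1$ large in terms of $c_3$ ensures that $m$ is large and that $g/k\ge\sqrt{W/D}\ge1$.

*The distribution.* Divide the first $m$ coordinates into $\lfloor m/2g\rfloor$ blocks of size $2g$ and one remainder block. Place a complete bipartite graph $K_{g,g}$ on each full block. The total number $N$ of edges lies between $mg/4$ and $mg/2$. If $\nu=2$, add coordinate $a+m$ to the block of coordinate $a$, without adding edges.

Put $\pi=k/(100g)$ and $u=1-\pi^{1/n}$. Since $\ln(1/\pi)\le n$,
$$\frac{\ln(1/\pi)}{2n}\le u\le\frac{\ln(1/\pi)}n .$$
For each edge $\{a,b\}$, give mass $u/2$ to each of the two *test points* $e_a\pm e_b$. Their total mass is at most $c_3\ln(100m)/(2\ln m)\le1/2$. Spread the remaining mass uniformly over the *design points* $e_a/10$ and $(e_a\pm e_b)/10$, with $a<b$ in a common block. There are at most $10mg$ design points. For small $c_3$, the probability that the sample misses one is at most $10mg\,e^{-n/(20mg)}\le0.1$.

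*The missed edges.* Call an edge missed if neither of its test points is sampled. One edge is missed with probability $\pi$, and two given edges with probability $(1-2u)^n\le\pi^2$. The number of missed edges therefore has mean $N\pi\ge mk/400$ and variance at most $N\pi$. By Chebyshev's inequality it is at least $N\pi/2$ with probability at least $0.9$.

Delete each missed edge having an endpoint that meets more than $k$ missed edges. Each deleted edge is adjacent to at least $k$ other missed edges, so the expected number deleted is at most $2gN\pi^2/k=N\pi/50$. With probability at least $0.92$, at most $N\pi/4$ are deleted.

Hence, with probability at least $1/2$, all design points are sampled and there is a set $T$ of at least $mk/1600$ missed edges with maximum degree at most $k$. Assume this from now on.

Every symmetric, block-diagonal, diagonally dominant matrix with positive diagonal is a nonnegative combination of outer products of design points. It is therefore a positive multiple of some $M(\alpha)$. The multiple does not affect the event in the theorem, so we ignore it.

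*The case $\nu=1$.* Let $U$ be the adjacency matrix of $T$, let $\rho=1/(10k)$, and take $M(\alpha)\propto I-\rho U$. The entries of $U^l$ are at most $k^{l-1}$, so
$$(I-\rho U)^{-1}=I+\rho U+E,\qquad |E_{ab}|\le\sum_{l\ge2}\rho^lk^{l-1}=\rho/9 .$$
Every sampled point has score at most $2+4\rho/9$. For $\{a,b\}\in T$, the point $e_a+e_b$ has score at least
$$2+14\rho/9>(1+\rho/2)(2+4\rho/9),$$
and $\rho/2\ge\varepsilon$.

*The case $\nu=2$.* A bipartite graph of maximum degree at most $k$, where $k\ge2$, has a signed adjacency matrix of norm at most $2\sqrt{k-1}$ (Marcus et al., 2015). Let $U$ be such a matrix for $T$, and put $X=U/(2\sqrt k)$. Then
$$\Pi=\frac12\begin{pmatrix}I+X&(I-X^2)^{1/2}\\(I-X^2)^{1/2}&I-X\end{pmatrix}$$
is an orthogonal projection of rank $m$ that respects our blocks. For small $\theta>0$ we may take $M(\alpha)\propto I+\theta\Pi$. The truncated score is then proportional to $z'\Pi z$. This is at most $1$ on the sample. For each edge of $T$, it equals $1+1/(2\sqrt k)>1+\varepsilon$ at one of the two test points.

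In both cases the false alarm probability is at least $|T|u/2\ge mk\ln(100g/k)/(6400n)$, which proves the claim. $\square$

Fix $\vartheta>0$, and suppose also that $D^{1+\vartheta}\le W$ and $n\le m^{1/\vartheta}$. Then $\ln(W/D)\ge\vartheta^2\ln n$. Corollary 2, inequality (4) and Theorem 4 show that, at constant confidence, the worst-case false alarm probability over distributions and weights is
$$\Theta\Big(\frac{m\ln n}{\varepsilon n}\Big)\ \text{ for untruncated scores},\qquad \Theta\Big(\frac{m\ln n}{\varepsilon^2n}\Big)\ \text{ for truncated scores in }\mathbb R^{2m}.$$
The implied constants depend only on $\vartheta$.

## 5 Comparison with earlier bounds

In this section we assume $\kappa(x,x)=R^2$ for all $x$, as holds for the Gaussian kernel. The second term of (2) is then $4\sqrt{D_0/n}$, where $D_0=C^2R^4/\gamma^2$.

### 5.1 Finite-dimensional feature spaces

Since $\sum_j\lambda_j\le R^2$, convexity gives $C^2\ge m^3/R^4$. With $\gamma=\varepsilon m$ it follows that
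$$D_0\ge m/\varepsilon^2,$$
and $D_0$ can be arbitrarily larger. Table 1 lists the resulting bounds.

**Table 1.** Order of the false alarm bound in dimension $m$, with no training errors, fixed $\delta$ and $\varepsilon\le1$.

| Result | Applies to | Bound |
|---|---|---|
| Dolia et al. (2007) | all weights | $\sqrt{D_0/n}$ |
| Larsen and Schalburg (2025), with kernel $\kappa^2$ | all weights | $D_0\ln(e+n/D_0)/n$ |
| VC theory | all ellipsoids | $m^2\ln(e+n/m^2)/n$ |
| Campi and Garatti (2008) | optimal weights | $m^2/n$ |
| Theorem 3(i) | all ellipsoids | $(m/\varepsilon^2)\ln(e+n\varepsilon^2/m)/n$ |
| Corollary 2 | all weights | $\big(m\ln n+(m/\varepsilon)\ln(e+n\varepsilon/m)\big)/n$ |

The two bounds that are quadratic in $m$ need no margin. Corollary 2 improves on both once $\gamma$ exceeds a constant multiple of $\ln n$.

### 5.2 General kernels

Theorem 3(ii) contains (2) up to absolute constants. Take the threshold $\tau=m+\gamma/2$ and $\varepsilon=\gamma/(2\tau)$. Then $\omega_j=1/(\tau\lambda_j)$, so $H\le4tD_0$, while $\hat L\le2\xi$. The choice $t=1$ gives the order of (2). Larger values of $t$ give faster rates when $\hat L$ is small.

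The gain is much larger for a Gaussian kernel on a bounded subset of $\mathbb R^p$. Write the kernel as $\psi(x)\psi(y)\exp(x'y/\rho^2)$ and expand the exponential. The terms of degree below $l$ form a kernel of rank at most $l^p$. The remainder is positive semidefinite with diagonal $O(e^{-l})$, where constants now depend on $p$, $\rho$ and the domain. Hence
$$s\le1+l^p+O(ne^{-l}/\mu).$$
For the truncated score at threshold $m$ we have $\operatorname{tr}Q\le C$. Taking $\mu=1/C$ in Theorem 3(i) thus replaces $D_0$ by $O(\varepsilon^{-2}\ln^p(e+nC))$, apart from a factor of order at most $\ln n$.

For the ridge score with any probability vector $\alpha$, the same expansion gives $r=O(\ln^p(e+1/\mu))$. Theorem 1 is then linear in $1/\varepsilon$.

## 6 Conclusions

We have bounded the false alarm probability of all reweighted Mahalanobis detectors at once, with complexity linear in the effective dimension and in the inverse relative margin. Spectral truncation changes the worst-case dependence on the margin from linear to quadratic, while ridge regularization does not.

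Our constants have not been optimized, so (2) may be numerically smaller for moderate samples. The lower bounds concern guarantees that are uniform over weights and have no training errors, and particular weights may behave better. We do not claim that the square-root term in (3), or the additive term $r\ln n$ in Theorem 1, is optimal in every regime.

## References

Akama, Y., & Irie, K., 2011. VC Dimension of Ellipsoids. arXiv:1109.4347.

Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D.P., & Zhang, Q., 2016. On Sketching Quadratic Forms. In: *ITCS*. arXiv:1511.06099.

Audibert, J.-Y., & Bousquet, O., 2007. Combining PAC-Bayesian and Generic Chaining Bounds. *Journal of Machine Learning Research*, 8 863–889.

Batson, J., Spielman, D.A., & Srivastava, N., 2012. Twice-Ramanujan Sparsifiers. *SIAM Journal on Computing*, 41 1704–1721.

Bhaskara, A., Mahabadi, S., & Vakilian, A., 2023. Tight Bounds for Volumetric Spanners and Applications. In: *NeurIPS*.

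Campi, M.C., & Garatti, S., 2008. The Exact Feasibility of Randomized Solutions of Uncertain Convex Programs. *SIAM Journal on Optimization*, 19 1211–1230.

Campi, M.C., & Garatti, S., 2011. A Sampling-and-Discarding Approach to Chance-Constrained Optimization: Feasibility and Optimality. *Journal of Optimization Theory and Applications*, 148 257–280.

Chu, T., Gao, Y., Peng, R., Sachdeva, S., Sawlani, S., & Wang, J., 2018. Graph Sparsification, Spectral Sketches, and Faster Resistance Computation, via Short Cycle Decompositions. In: *FOCS*.

Cohen, M.B., Nelson, J., & Woodruff, D.P., 2016. Optimal Approximate Matrix Product in Terms of Stable Rank. In: *ICALP*. arXiv:1507.02268.

Dereziński, M., Liang, F., & Mahoney, M.W., 2020. Exact Expressions for Double Descent and Implicit Regularization via Surrogate Random Design. In: *NeurIPS*.

Devonport, A., Yang, F., El Ghaoui, L., & Arcak, M., 2021. Data-Driven Reachability Analysis and Support Set Estimation with Christoffel Functions. arXiv:2112.09995.

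Dolia, A.N., De Bie, T., Harris, C.J., Shawe-Taylor, J., & Titterington, D.M., 2006. The Minimum Volume Covering Ellipsoid Estimation in Kernel-Defined Feature Spaces. In: *ECML*.

Dolia, A.N., Harris, C.J., Shawe-Taylor, J.S., & Titterington, D.M., 2007. Kernel Ellipsoidal Trimming. *Computational Statistics & Data Analysis*, 52 309–324.

Goldberg, P.W., & Jerrum, M.R., 1995. Bounding the Vapnik–Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers. *Machine Learning*, 18 131–148.

Grønlund, A., Kamma, L., & Larsen, K.G., 2020. Near-Tight Margin-Based Generalization Bounds for Support Vector Machines. arXiv:2006.02175.

Hanneke, S., & Kontorovich, A., 2021. Stable Sample Compression Schemes: New Applications and an Optimal SVM Margin Bound. In: *ALT*. arXiv:2011.04586.

Hanneke, S., & Kontorovich, A., 2026. Sharp Margin-Based Generalization Bounds for Realizable SVM. arXiv:2609.17845.

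Larsen, K.G., & Schalburg, N., 2025. Tight Generalization Bounds for Large-Margin Halfspaces. arXiv:2502.13692.

Marcus, A.W., Spielman, D.A., & Srivastava, N., 2015. Interlacing Families I: Bipartite Ramanujan Graphs of All Degrees. *Annals of Mathematics*, 182 307–325.

Titterington, D.M., 1978. Estimation of Correlation Coefficients by Ellipsoidal Trimming. *Applied Statistics*, 27 227–234.

Warren, H.E., 1968. Lower Bounds for Approximation by Nonlinear Manifolds. *Transactions of the American Mathematical Society*, 133 167–178.

## A PAC-Bayesian Analysis of Ellipsoidal Scores

The proof of Theorem 1 describes a score in two stages. First, about $r/\beta$ observations determine a matrix within Gaussian relative entropy $O(\beta r)$ of the given one. Second, about $\varepsilon^{-2}$ Gaussian vectors estimate the score, each at a cost equal to that relative entropy. Apart from logarithms, the total cost is $r/\beta+\beta r/\varepsilon^2$, which is of order $r/\varepsilon$ at $\beta=\varepsilon$.

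Estimating a quadratic form from $\varepsilon^{-2}$ random projections is a standard sketch (Andoni et al., 2016). The Gaussian posterior follows Devonport et al. (2021), and chained PAC-Bayesian bounds on a double sample go back to Audibert and Bousquet (2007). A related saving from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ is known for effective resistances in graphs (Chu et al., 2018).

### A.1 Preliminaries

For positive definite matrices of order $l$, the relative entropy of the corresponding centred Gaussian laws is
$$\mathrm{KL}(\Sigma\|\Gamma)=\tfrac12\big(\operatorname{tr}(\Gamma^{-1}\Sigma)-l-\ln\det(\Gamma^{-1}\Sigma)\big). \tag{A.1}$$
It does not increase when the same linear map is applied to both laws, or the same independent noise is added to both. We call this *data processing*. We also use the following results.

**(F1)** For $0<u\le1$, $\Pr(|\chi_k^2/k-1|\ge u)\le2e^{-ku^2/8}$.

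**(F2)** (Donsker–Varadhan.) For probability laws $\rho,\pi$ and measurable $f\ge0$, $\mathbb E_\rho f\le\mathrm{KL}(\rho\|\pi)+\ln\mathbb E_\pi e^f$.

**(F3)** (Cohen et al., 2016, extending Batson et al., 2012.) Suppose $\sum_iy_iy_i'\preceq I$ and $\sum_i\|y_i\|^2\le r$, where $r\ge1$. Then there are $\sigma_i\ge0$, at most $cr$ of them nonzero, with $\|\sum_i(\sigma_i-1)y_iy_i'\|\le1/2$.

**(F4)** (Warren, 1968; Goldberg and Jerrum, 1995.) A list of $l\ge p$ polynomials of degree at most $d$ in $p$ real variables has at most $(8edl/p)^p$ sign vectors in $\{-1,0,1\}^l$.

Fix a double sample $z_1,\dots,z_{2n}$. A *half* is a set $S$ containing exactly one of $i$ and $n+i$ for each $i\le n$. It plays the role of the training sample.

**Definition 5** A *reference* is a pair $(\Omega,\Gamma)$, where $\Omega\subseteq\{1,\dots,2n\}$ and $\Gamma$ is a positive definite matrix indexed by $\Omega$. A *code* is a countable list of references with lengths $\ell\ge0$ such that $\sum e^{-\ell}\le1$. It may depend on the double sample, but not on $S$. Given $S$, a reference *$b$-fits* a vector of scores $(q_i)\in[0,\infty)^{2n}$ if

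1. $\Omega$ contains every $i\in S$ with $q_i\le1$, and
2. some positive definite $\Sigma$ indexed by $\Omega$ has $\Sigma_{ii}=q_i+2$ and $\mathrm{KL}(\Sigma\|\Gamma)\le b$.

### A.2 From codes to probabilistic bounds

**Lemma 6** *Fix a code, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and let $S$ be a uniformly random half. With probability at least $1-\delta/2$, the following holds for all $t\ge1$ and all $(q_i)$. If a reference of length $\ell$ $b$-fits $(q_i)$, then*
$$\tfrac1n\big|\{i\notin S:q_i>1+\varepsilon\}\big|\le\hat L+c\sqrt{(\hat L+e^{-t})\Delta}+c\Delta,$$
*where $\hat L=\frac1n|\{i\in S:q_i>1\}|$ and $n\Delta=\ell+bt/\varepsilon^2+t+\ln(2/\delta)$.*

**Proof:** By rounding up, we may assume that $t$ is an integer.

*A sequence of random detectors.* For each $j\ge0$ take a batch of $k_j=\lceil2^{15}8^jt/\varepsilon^2\rceil$ vectors $g\in\mathbb R^\Omega$. Under the *prior* all these vectors are independent with law $N(0,\Gamma)$. Under the *posterior* they are independent with law $N(0,\Sigma)$. Let $Y_j(i)$ be the average of $g_i^2-2$ over batch $j$, and put
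$$a_j^-=1+2^{-j-1}\varepsilon,\qquad a_j^+=1+\varepsilon-2^{-j-1}\varepsilon .$$
For $i\in\Omega$ define
$$h_j(i)=\begin{cases}1,&Y_j(i)>a_j^+,\\0,&Y_j(i)\le a_j^-,\\h_{j-1}(i),&\text{otherwise.}\end{cases}$$
The last case cannot occur for $j=0$, because $a_0^-=a_0^+$. For $i\notin\Omega$ put $h_j(i)=1$. Write $f_0=h_0$ and $f_j=h_j-h_{j-1}$. Below, $\mathbb E$ without a subscript is posterior expectation.

Under the posterior, $Y_j(i)+2$ has the law of $(q_i+2)\chi^2_{k_j}/k_j$. If $Y_j(i)$ and $q_i$ lie on opposite sides of a subinterval of $[1,2]$ of length $u$, then $|\chi^2_{k_j}/k_j-1|\ge u/4$. By (F1) this has probability at most $2e^{-k_ju^2/128}$.

Suppose $f_j(i)\ne0$ with $j\ge1$. Then $Y_j(i)$ and $Y_{j-1}(i)$ lie on opposite sides of $[a_{j-1}^+,a_j^+]$ or of $[a_j^-,a_{j-1}^-]$. One of them is therefore separated from $q_i$ by half of that interval, which has length $2^{-j-2}\varepsilon$. Hence
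$$\mathbb E|f_j(i)|\le4e^{-2^{j+1}t}\le e^{-2^jt}\qquad(j\ge1). \tag{A.2}$$
The same estimate, applied to $[1,a_j^-]$ and $[a_j^+,1+\varepsilon]$, gives
$$\mathbb Eh_j(i)\to0\ \text{ if } i\in\Omega,\ q_i\le1;\qquad \mathbb Eh_j(i)\to1\ \text{ if } q_i>1+\varepsilon. \tag{A.3}$$

*Comparing the two halves.* For $f\in\{-1,0,1\}^{2n}$, put $|f|=\sum_i|f(i)|$ and
$$Z(f)=\sum_{i\notin S}f(i)-\sum_{i\in S}f(i).$$
For fixed $f$, this is a Rademacher sum whose squared coefficients total at most $2|f|$. Therefore $\mathbb E_S\exp(Z(f)^2/(8|f|))\le\sqrt2$, with $0/0=0$.

The prior does not depend on $S$. By Fubini's theorem, Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$\mathbb E_{\rm prior}\exp\frac{Z(f_j)^2}{8|f_j|}\le\frac{2\sqrt2}{\delta}\,e^{\ell}\,2^{t+j+1}$$
for all references and all integers $t\ge1$, $j\ge0$. Assume that this event occurs.

The vector $f_j$ depends only on batches $0,\dots,j$. Their relative entropy is at most $b(k_0+\dots+k_j)\lesssim8^jbt/\varepsilon^2$. By (F2), $\mathbb E[Z(f_j)^2/|f_j|]\lesssim8^jn\Delta$. The Cauchy–Schwarz inequality then gives
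$$|\mathbb EZ(f_j)|\lesssim\sqrt{8^jn\Delta\;\mathbb E|f_j|}. \tag{A.4}$$

Let $\bar x_j$ and $\bar y_j$ be the averages of $\mathbb Eh_j$ over $S$ and over its complement. By (A.2),
$$\mathbb E|f_0|\lesssim n(\bar x_j+\bar y_j+e^{-t}),\qquad\sum_{l\ge1}\sqrt{8^l\,\mathbb E|f_l|}\lesssim\sqrt{ne^{-t}}.$$
Summing (A.4) over levels $0,\dots,j$ yields
$$\bar y_j-\bar x_j\lesssim\sqrt{(\bar x_j+\bar y_j+e^{-t})\Delta}.$$
Solving this quadratic inequality gives $\bar y_j\le \bar x_j+c\sqrt{(\bar x_j+e^{-t})\Delta}+c\Delta$.

By (A.3) and condition 1 of Definition 5, $\limsup \bar x_j\le\hat L$. By (A.3) again, $\liminf \bar y_j$ is at least the left-hand side of the claimed inequality. $\square$

**Lemma 7** *Let each sample determine a family of triples $(q,t,H)$. Suppose every double sample has a code with the following property: for every half and every triple in its family, some reference $b$-fits the values of $q$ with $\ell+bt/\varepsilon^2\lesssim H+t$. Then, with probability at least $1-\delta$, all triples in the family satisfy (3).*

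**Proof:** Suppose a sample has a triple violating (3), and fix one such triple. Draw an independent second sample of size $n$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So, with probability at least $1/2$, the frequency of $q>1+\varepsilon$ in the second sample is at least $P(q>1+\varepsilon)-1/n$.

Since $1/n\le\Delta$, the conclusion of Lemma 6 then fails for this triple, provided the constant in (3) is large enough. The law of the double sample is invariant under exchanges within the pairs $(i,n+i)$, so such a failure has probability at most $\delta/2$. The original event therefore has probability at most $\delta$. $\square$

The references used below have real parameters of unrestricted size. The next lemma discretizes them at a cost that does not depend on their range.

**Lemma 8** *Let $(\Omega(\theta),\Gamma(\theta))$, for $\theta\in\Theta\subseteq\mathbb R^p$ and $p\ge1$, be references with $\Gamma(\theta)\succeq I$ and entries at most $n^c$ in absolute value. Suppose each condition $i\in\Omega(\theta)$ is a polynomial inequality. Suppose each entry $\Gamma_{ij}(\theta)$, where defined, is a fixed ratio of polynomials with positive denominator. Let all degrees be at most $n^c$. Then there is a list of $\exp(O(p\ln n))$ references such that any scores $b$-fitted by a member of the family are $(b+n^{-2})$-fitted by a member of the list.*

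**Proof:** Round the entries of $\Gamma(\theta)$ down to multiples of $1/(4n^4)$, obtaining $\bar\Gamma$. The pair $(\Omega(\theta),\bar\Gamma)$ is determined by the signs of $n^{O(1)}$ polynomials of degree at most $n^c$. By (F4) it takes $\exp(O(p\ln n))$ values.

Put $\Gamma^*=\bar\Gamma+I/(2n^3)$. Since $\|\bar\Gamma-\Gamma\|\le1/(2n^3)$, we have $\Gamma\preceq\Gamma^*\preceq(1+n^{-3})\Gamma$. Replacing $\Gamma$ by $\Gamma^*$ in (A.1) does not increase the trace, and it increases $\ln\det\Gamma$ by at most $2n\cdot n^{-3}$. $\square$

### A.3 The bound for inverse and ridge scores

From now on all operators act on the span $V$ of the double sample, which has dimension at most $2n$. Let $w$ be supported on a half $S$. Let $A=M(w)+\mu I$ be invertible, put $q_i=z_i'A^{-1}z_i$, and define $r$ as in Theorem 1. Then $\sum_iw_iq_i=r-1$.

Apply (F3) to $y_i=\sqrt{w_i}A^{-1/2}z_i$. This gives a set $J$ with $|J|\le cr$ and weights $\theta_j\ge0$ such that
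$$A_0=\mu I+\sum_{j\in J}\theta_jz_jz_j'\qquad\text{satisfies}\qquad\tfrac12A\preceq A_0\preceq\tfrac32A. \tag{A.5}$$
We use $A_0$ to fix the weights of a finer approximation, which then needs no further real parameters. For $0<\beta\le1$ and nonnegative integers $N_i$, with $N_i=0$ when $z_i=0$, put
$$A_N=\mu I+\sum_iN_iv_iz_iz_i',\qquad v_i=\frac{\beta}{z_i'A_0^{-1}z_i},\qquad|N|=\sum_iN_i .$$
The following proof uses the fact that Poisson sampling preserves expected determinants; see Dereziński et al. (2020).

**Lemma 9** *If (A.5) holds, there is an $N$ such that $A_N$ is invertible and*
$$2\,\mathrm{KL}(A^{-1}\|A_N^{-1})+\beta^2|N|\le27\beta r.$$

**Proof:** Use only indices with $w_i>0$ and $z_i\ne0$. By (A.5), $b_i=v_iq_i$ lies in $[\beta/2,3\beta/2]$. Put $a_i=b_i+\beta^2\le5\beta/2$. We have
$$\operatorname{tr}(A^{-1}A_N)-\dim V=\sum_iN_ib_i-(r-1).$$
By (A.1), it follows that
$$F(N):=\exp\big(-2\,\mathrm{KL}(A^{-1}\|A_N^{-1})-\beta^2|N|\big)=e^{\,r-1-\sum_ia_iN_i}\det(A^{-1}A_N),$$
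where $F(N)=0$ if $A_N$ is singular.

If $Y$ is Poisson with mean $\zeta$ and $f$ is affine, then
$$\mathbb E[e^{-aY}f(Y)]=e^{\zeta(e^{-a}-1)}f(\zeta e^{-a}).$$
Take the $N_i$ to be independent Poisson variables with means $\zeta_i=e^{a_i}w_i/v_i$. The determinant is affine in each $N_i$, and substituting $\zeta_ie^{-a_i}$ for every $N_i$ turns $A_N$ into $A$. Consequently
$$\mathbb EF(N)=\exp\Big(-\sum_iw_iq_i\Big[\frac{e^{a_i}-1}{b_i}-1\Big]\Big).$$
Since $e^a-1\le a+2a^2$ on $[0,5/2]$, each square bracket is at most $(\beta^2+12.5\beta^2)/(\beta/2)=27\beta$. Thus $\mathbb EF(N)\ge e^{-27\beta r}$, and some $N$ attains at least this value. $\square$

**Proof of Theorem 1:** If $\varepsilon<1/n$, then $H>n$ and the bound is trivial. Assume $\varepsilon\ge1/n$.

*The code.* Enumerate all of the following:

- integers $\bar r\ge1$ and values $\beta\in\{1,\frac12,\frac14,\dots\}$;
- sets $J\subseteq\{1,\dots,2n\}$ with $|J|\le c\bar r$;
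- vectors $N$ of $2n$ nonnegative integers with $|N|\le27\bar r/\beta$, vanishing where $z_i=0$.

For each choice, let $(\mu,(\theta_j)_{j\in J})$ range over all nonnegative values for which $A_0=\mu I+\sum_{j\in J}\theta_jz_jz_j'$ is invertible. Define
$$\tilde A=A_N+n^{-3}A_0,\qquad G_{ij}=z_i'\tilde A^{-1}z_j,$$
$$\Omega=\{i:G_{ii}\le2n^3\},\qquad\Gamma=(G_{ij})_{i,j\in\Omega}+2I.$$
Two applications of Cramer's rule show that each $G_{ij}$ is a rational function of the parameters, of degree $O(n^3)$ and with positive denominator. Also $|G_{ij}|\le2n^3$ on $\Omega$, because $G\succeq0$. So Lemma 8 applies with $p\le c\bar r+1$. We put all the resulting lists in the code.

For given $\bar r$ and $\beta$, there are $\exp(O(\bar r\ln n))$ choices of $J$. There are at most $\binom{2n+l}{l}\le(e+2en/l)^l$ choices of $N$, where $l=27\bar r/\beta$. Adding $\bar r+\log_2(1/\beta)+1$ to the logarithm of the total count makes $\sum e^{-\ell}\le1$. Hence we can assign lengths
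$$\ell\lesssim\bar r\ln n+\frac{\bar r}\beta\ln\Big(e+\frac{n\beta}{\bar r}\Big).$$
This code does not depend on $S$.

*The fit.* Given $S,w,\mu$ and $\beta$, take $\bar r=\lceil r\rceil$, take $A_0$ from (A.5), and take $N$ from Lemma 9, which gives $|N|\le27r/\beta$. Since $\tilde A\succeq A/(2n^3)$, the set $\Omega$ contains every $i$ with $q_i\le1$.

Adding $n^{-3}A_0$ to $A_N$ increases its determinant, and it increases $\operatorname{tr}(A^{-1}A_N)$ by at most $3n^{-2}$. Therefore
$$\mathrm{KL}(A^{-1}\|\tilde A^{-1})\lesssim\beta r+n^{-2}.$$
Take $\Sigma=(z_i'A^{-1}z_j)_{i,j\in\Omega}+2I$. By data processing, $\mathrm{KL}(\Sigma\|\Gamma)$ obeys the same bound. By Lemma 8, a reference in the code $b$-fits the scores with $b\lesssim\beta r+n^{-2}$. As $n\varepsilon\ge1$,
$$\ell+\frac{bt}{\varepsilon^2}\lesssim r\ln n+\frac r\beta\ln\Big(e+\frac{n\beta}r\Big)+\frac{\beta rt}{\varepsilon^2}+t. \tag{A.6}$$

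*The choice of $\beta$.* Put $\Lambda=\ln(e+n\varepsilon/r)$ and $\beta_*=\varepsilon\sqrt{\Lambda/t}$. Let $\beta$ be the largest element of $\{1,\frac12,\dots\}$ not exceeding $\beta_*$. The third term of (A.6) is then at most $(r/\varepsilon)\sqrt{t\Lambda}$.

If $\beta_*>1$, then $\beta=1$ and the second term is $O(r\ln n)$. Otherwise $\beta_*/2\le\beta\le\varepsilon\sqrt\Lambda$. In that case $\ln(e+n\beta/r)\le2\Lambda$, and the second term is at most $4(r/\varepsilon)\sqrt{t\Lambda}$.

Thus (A.6) is $O(H+t)$, and Lemma 7 completes the proof. $\square$

### A.4 The bound for general quadratic scores

**Proof of Theorem 3:** Replace $Q$ by its compression to $V$. This preserves the scores on the double sample and does not increase any ordered eigenvalue.

For a positive definite operator $B$ on $V$, define a reference by
$$G_{ij}=z_i'B^{-1}z_j,\qquad\Omega=\{i:G_{ii}\le1\},\qquad\Gamma=(G_{ij})_{i,j\in\Omega}+\operatorname{diag}(2-G_{ii}).$$
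Then $\Gamma\succeq I$ and $\Gamma_{ii}=2$. The matrix $\Sigma=\Gamma+(z_i'Qz_j)_{i,j\in\Omega}$ has diagonal $q_i+2$. By data processing and (A.1),
$$\mathrm{KL}(\Sigma\|\Gamma)\le\mathrm{KL}(B^{-1}+Q\,\|\,B^{-1})=\tfrac12\sum_j\big(\zeta_j-\ln(1+\zeta_j)\big)\le\tfrac12\sum_j\min(\zeta_j,\zeta_j^2), \tag{A.7}$$
where $\zeta_j$ are the eigenvalues of $BQ$.

For (ii), use the single reference given by $B=R^2I$, with length zero. Every index belongs to $\Omega$, so (A.7) and Lemma 7 give the result.

For (i), use the operators $B_J=\mu I+\sum_{j\in J}z_jz_j'$, for all $J\subseteq\{1,\dots,2n\}$. For each $J$, apply Lemma 8 to the single parameter $\mu>0$. This gives a code with lengths
$$\ell\le\ln\binom{2n}{|J|}+O(\ln n).$$

Given $S$, $Q$ and $\mu$, choose $J\subseteq\{i\in S:q_i\le1\}$ to maximize $2^{-|J|}\det B_J$. This is a regularized form of the determinant argument for volumetric spanners (Bhaskara et al., 2023).

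Adding an eligible index $i\notin J$ multiplies the determinant by $1+G_{ii}$, so maximality gives $G_{ii}\le1$. Removing $j\in J$ multiplies it by $1-G_{jj}>0$, so $1/2\le G_{jj}<1$. Thus $\Omega$ contains every $i\in S$ with $q_i\le1$. Moreover, since $B_J\preceq B_S$,
$$\frac{|J|}2\le\sum_{j\in J}G_{jj}=\operatorname{tr}(I-\mu B_J^{-1})\le\operatorname{tr}(I-\mu B_S^{-1})=s-1.$$
It follows that $\ell\lesssim s\ln(e+n/s)$. Finally,
$$\operatorname{tr}(B_JQ)=\mu\operatorname{tr}Q+\sum_{j\in J}q_j\le\mu\operatorname{tr}Q+2s.$$
By (A.7) and Lemma 8, a reference of this length $b$-fits the scores with $b\lesssim s+\mu\operatorname{tr}Q$. Lemma 7 now gives (i). $\square$
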